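# Learning Who Complies: Exact Minimax Theory for Sharp Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrument is called sharp when covariates predict who complies with it. At the population level, sharpness determines how accurately compliers can be classified and how tightly effects can be bounded in identifiable subgroups. Existing guarantees for learning these from data require a strong instrument and accurate nuisance estimates. We determine what can be learned without either, with exact constants. Suppose one of $M$ candidate subgroups has correlation $\psi$ with compliance. For an instrument assigned by a fair coin, we derive an explicit *effective sharpness* $\psi_n$ and a classifier that attains it at every sample size and strength. As $M$ grows, no procedure can guarantee more than a vanishing fraction of the gap $\psi-\psi_n$. The same quantity governs the length of confidence intervals for effects in identifiable subgroups. When the instrument is too weak for the Wald estimator, the minimax error for the local average treatment effect is $1-\psi_n+o(1)$. Finally, when the instrument propensity score is unknown and restricted only by overlap, we find the exact classification risk for weak instruments. This gives a sharpness threshold above which compliers can be learned without estimating any nuisance function.

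## 1. Introduction

Under monotonicity, an instrumental variable identifies the local average treatment effect (LATE), which is the average effect among compliers (Imbens and Angrist, 1994). There are two standard objections to this estimand. The first is that we do not know who the compliers are. The second is that compliers are often rare. If they form a proportion $\mu$ of the population, the usual estimators need $n\mu^2$ to be large (Staiger and Stock, 1997).

Kennedy, Balakrishnan and G'Sell (2020), henceforth KBG, proposed a second measure of instrument quality alongside the strength $\mu$. Their *sharpness* is the correlation between compliance and its best covariate-based prediction of size $\mu$. They showed that strength and sharpness together determine the population error in classifying compliers, and the length of bounds on effects in identifiable subgroups. Both can be small even when $\mu$ is tiny.

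This suggests that sharpness could answer both objections, provided the complier subgroup can be learned from data. However, compliance is never observed. The estimation theory of KBG keeps $\mu$ bounded away from zero and requires accurate estimates of the compliance score. They leave learning over a class of candidate rules to future work. It is therefore not known how much of an instrument's sharpness can be realized in a sample, or how far sharpness can replace strength.

Several literatures bear on this question. Minimax rates are now available for smooth differences of regressions and their level sets (Kennedy et al., 2024; Bonvini et al., 2023; Liu and Neykov, 2026). These results impose smoothness on the nuisance functions and do not track vanishing strength.

Policy learning bounds (Kitagawa and Tetenov, 2018; Athey and Wager, 2021) apply with the treatment in the role of the outcome. On the scale of sharpness they give regret of order $\sqrt{\log M/(n\mu^2)}$ for $M$ rules. Localization improves this order, but does not identify constants or thresholds.

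It is also known that weighting or stratifying on predicted compliance can improve precision (Huntington-Klein, 2020; Coussens and Spiess, 2021; Pashley et al., 2023; Abadie et al., 2024). To our knowledge, none of this work gives the minimax risk as a function of strength and sharpness.

### 1.1 Motivating Example

Consider a randomized encouragement study with $n=100{,}000$ and $\mu=0.001$. Then $n\mu^2=0.1$. Even with $\mu$ known, the Wald estimator can have a standard error above 3, for an effect that lies in $[-1,1]$.

Now suppose the compliers form one of $M=2^{20}$ candidate subgroups, but we do not know which. A complier's treatment always agrees with the instrument, whereas a non-complier's agrees half of the time. Each complier thus supplies one bit of evidence about the subgroup. The sample contains about 100 compliers, and naming the subgroup takes 20 bits.

Our results make this accounting exact. One can learn a subgroup of size $\mu$ whose expected share of non-compliers is $20/100$, and estimate the LATE with mean absolute error $0.3$. The ratio of bits to compliers is asymptotically the best share that can be guaranteed.

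### 1.2 Outline & Contributions

Section 2 gives the setup. Section 3 derives the minimax risk for classifying compliers, first for randomized instruments of any strength (Theorem 1), and then for weak instruments with an unknown propensity score (Theorem 2). Section 4 treats effects in identifiable subgroups (Theorem 3) and the LATE (Theorem 4). Section 5 covers unknown covariate distributions and infinite classes. All proofs are in the Appendix.

## 2. Notation & Setup

We observe $n$ independent copies of $O=(X,Z,A,Y)$, with binary instrument $Z$, binary treatment $A$, and outcome $Y\in[0,1]$. Write $A^z$ and $Y^a\in[0,1]$ for potential treatments and outcomes. We use the standard assumptions:

1. (Consistency and exclusion) $A=A^Z$ and $Y=Y^A$.
2. (Unconfounded instrument) $Z$ is independent of $(A^0,A^1,Y^0,Y^1)$ given $X$.
3. (Monotonicity) $A^1\ge A^0$.
4. (Overlap) $\pi(X)=\mathbb P(Z=1\mid X)\in[\epsilon,1-\epsilon]$, where $0<\epsilon\le1/2$.

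The case $\epsilon=1/2$ is a balanced randomized study. When $\epsilon<1/2$, the function $\pi$ is unknown.

Let $C=\mathbb 1(A^1>A^0)$ be the complier indicator, $\gamma(x)=\mathbb P(C=1\mid X=x)$ the compliance score, and $\mu=\mathbb P(C=1)\in(0,1)$ the strength. We write $\mathbb Pf$ for an expectation over a new observation, holding any fitted function fixed.

A classifier is a function $g$ with values in $[0,1]$, giving the probability that a subject with covariates $x$ is labelled a complier. It is *strength-calibrated* if $\mathbb Pg=\mu$. For such $g$, let

$$\ell(g)=\mathbb P\{g(1-\gamma)\}/\mu$$

be the share of non-compliers among those labelled. KBG show that $\ell(g)$ is the length of the bounds on the subgroup effect $\beta(g)=\mathbb E\{g(X)(Y^1-Y^0)\}/\mathbb Pg$. They also show that the classification error is $2\mu\ell(g)$, and that the correlation between the label and $C$ is

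$$\psi(g)=1-\ell(g)/(1-\mu).$$

The sharpness of the instrument is the maximum of $\psi(g)$ over strength-calibrated classifiers.

**The model.** A *design* consists of a covariate distribution and a list $\mathcal H$ of at most $M$ subgroup indicators, each with $\mathbb Ph=\mu$. Throughout, $M\ge2$. Given $\psi\in[0,1]$, let $\mathcal P_\epsilon$ contain all laws that have this covariate distribution, satisfy Assumptions 1–4, have strength $\mu$, and satisfy

$$\psi(h^*)\ge\psi\quad\text{for some }h^*\in\mathcal H.$$

Equivalently, $\ell(h^*)\le\ell_0\equiv(1-\mu)(1-\psi)$. We impose no smoothness or margin condition. The minimax classification risk is

$$\mathcal R_\epsilon=\sup_{\text{designs}}\ \inf_{\widehat g}\ \sup_{\mathbb P\in\mathcal P_\epsilon}\mathbb E\,\ell(\widehat g),$$

where the infimum is over strength-calibrated classifiers computed from the data. Exact calibration is a constraint on the population, so for now the covariate distribution is known. Section 5 relaxes this.

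The letter $K$ denotes a universal constant that may change between statements. We set

$$\eta=\{(1-\mu)\log M\}^{-1/3}.$$

Our classifiers use $(Z,A)$ only through the disagreement indicator $D=\mathbb 1(A\ne Z)$. Compliers never disagree, never-takers disagree when $Z=1$, and always-takers disagree when $Z=0$. Hence

$$\epsilon\{1-\gamma(X)\}\le\mathbb P(D=1\mid X)\le(1-\epsilon)\{1-\gamma(X)\}.\tag{1}$$

Thus $D$ is a one-sided label for non-compliance, as in learning from positive and unlabeled data (Elkan and Noto, 2008).

## 3. Classifying Compliers

### 3.1 Effective Sharpness & Minimax Risk

First take $\epsilon=1/2$. Define $\phi(x)=\frac{1+x}{2}\log(1+x)+\frac{1-x}{2}\log(1-x)$, which satisfies $x^2/2\le\phi(x)\le x^2$. Let

$$I(\mu,\psi)=\mu\,\phi\{\mu+\psi(1-\mu)\}+(1-\mu)\,\phi\{\mu(1-\psi)\}-\phi(\mu).$$

This is the mutual information between $h(X)$ and $D$ when $\mathbb Ph=\mu$ and $\psi(h)=\psi$. For $0\le t<\psi$, put

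$$q_t=\mu(1-t),\qquad r_t=\frac{\psi-t}{1-t},\qquad J(t)=\frac{1-\mu}{1-q_t}\,I(q_t,r_t),$$

and put $J(\psi)=0$. The function $J$ decreases continuously from $I(\mu,\psi)$ to zero.

To interpret $J$, suppose some compliers are recognizable in advance, just enough to give sharpness $t$. Everyone else forms a pool of mass $(1-\mu)/(1-q_t)$, within which the instrument has strength $q_t$ and sharpness $r_t$. Then $J(t)$ is the information one observation carries about the unrecognized part of the subgroup.

**Definition 1.** The *effective sharpness* is

$$\psi_n=\min\{t\in[0,\psi]:\ nJ(t)\le\log M\}.$$

**Theorem 1.** *Let $\Psi=1-\mathcal R_{1/2}/(1-\mu)$ be the largest expected correlation with compliance that a learned classifier can guarantee. For all $n$, $\mu$, $\psi$ and $M$,*

$$\psi_n\ \le\ \Psi\ \le\ \psi_n+K\eta\,(\psi-\psi_n).$$

The first inequality is a finite-sample guarantee with no remainder. The second shows that the minimax regret $\psi-\Psi$ equals $\{1+O(\eta)\}(\psi-\psi_n)$. For strength bounded away from one, the relative error vanishes as $M\to\infty$, uniformly in $n$, $\mu$ and $\psi$.

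Three consequences are worth recording.

*A threshold.* We have $\psi_n>0$ exactly when $nI(\mu,\psi)>\log M$. For fixed $\psi>0$ and $\mu\to0$, this becomes

$$n\mu\,\phi(\psi)>\log M.$$

The effective sample size for finding compliers is therefore of order $n\mu\psi^2$. This can be large while $n\mu^2$ is nearly zero.

*Perfect sharpness.* If $\psi=1$ and $\mu\to0$, then $1-\psi_n\sim\min\{1,\log_2M/(n\mu)\}$, as in Section 1.1.

*Strong instruments.* If $\mu,\psi\in(0,1)$ are fixed and $\log M=o(n)$, then the derivative formula in Lemma 3 gives

$$\psi-\psi_n\sim\sqrt{\frac{2(1-\psi)\{1-\mu^2(1-\psi)^2\}\log M}{n\mu(1-\mu)}}.$$

### 3.2 Unknown Propensity Scores

Now allow $\epsilon<1/2$. With a continuous covariate and unrestricted nuisance functions, even averages such as $\mu$ cannot in general be estimated uniformly consistently (Robins and Ritov, 1997). Nevertheless, the compliers of a sufficiently sharp instrument can be learned.

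Let $\mathrm{kl}(p,p')$ be the Kullback–Leibler divergence between Bernoulli laws, and let $\mathrm{kl}_+(p,\epsilon)$ equal $\mathrm{kl}(p,\epsilon)$ for $p<\epsilon$ and zero otherwise. Define

$$L_\epsilon=\max\left\{L\in(0,1]:\ L\,\mathrm{kl}_+\!\left(\frac{(1-\epsilon)\ell_0}{L},\epsilon\right)\le\kappa\right\},\qquad\kappa=\frac{\log M}{n\mu}.\tag{2}$$

**Theorem 2.** *For all $n$, $\mu$, $\psi$, $M$ and $\epsilon\in(0,1/2]$,*

$$(1-\mu)(1-K\eta)\,L_\epsilon\ \le\ \mathcal R_\epsilon\ \le\ L_\epsilon.$$

Thus $\mathcal R_\epsilon/L_\epsilon\to1$ whenever $\mu\to0$ and $M\to\infty$. Comparing with Theorem 1 shows that $L_{1/2}=1-\psi_n+o(1)$ in this limit.

With unlimited data, $L_\epsilon$ decreases to $\min\{1,\ell_0(1-\epsilon)/\epsilon\}$. For a weak instrument, a nonvanishing share of compliers can therefore be guaranteed precisely when

$$\psi>\frac{1-2\epsilon}{1-\epsilon}.$$

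Below this threshold, no sample size suffices without further knowledge of the nuisance functions. At perfect sharpness the obstruction disappears, since then $L_\epsilon=\min[1,\kappa/\log\{1/(1-\epsilon)\}]$.

*Remark 1.* The upper bound uses Assumptions 2 and 4 only through (1). It therefore holds for a confounded instrument, as long as $\mathbb P(Z=1\mid X,A^0,A^1)\in[\epsilon,1-\epsilon]$.

### 3.3 Proposed Classifier

The classifier has tuning parameters $q\in[0,\mu]$, $r\in(0,1)$ and $p\in(0,1/2]$. For a number or function $v$, write $\bar v=(v-q)/(1-q)$. Set

$$b=\frac{rp}{1-p},\qquad\alpha=\log(1+b),\qquad u(y)=p\log\frac{1+by}{1-ry},\qquad\xi=\frac{r(p-D)}{1-p}.$$

Note that $\xi=b$ if $D=0$ and $\xi=-r$ if $D=1$. For $i=1,\dots,n$:

1. Give each $h\in\mathcal H$ a weight $w_i(h)\propto\prod_{j<i}\{1+\bar h(X_j)\xi_j\}$, normalized to sum to one.
2. Form the weighted vote $\theta_i=\sum_hw_i(h)\,h$.
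3. Let $g_i$ be the function $(1-q)u(\bar\theta_i)/\alpha-c_i$ clipped to $[0,1]$, where the constant $c_i$ is chosen so that $\mathbb Pg_i=\mu$.

The output is $\widehat g=n^{-1}\sum_ig_i$. We use the following tunings.

| | $q$ | $p$ | $r$ |
|---|---|---|---|
| Theorem 1 | $\mu(1-\psi_n)$ | $(1-q)/2$ | $(\psi-\psi_n)/(1-\psi_n)$ |
| Theorem 2 | $0$ | $\epsilon$ | $1-(1-\epsilon)\ell_0/(\epsilon L_\epsilon)$ |

If $\psi_n=0$ or $L_\epsilon=1$, respectively, we take $g_i\equiv\mu$. If $\psi=1$, we tune to a value slightly below one, and the bounds are attained in the limit.

Steps 1 and 2 with the final average form a progressive mixture (Yang and Barron, 1999; Audibert, 2009). The weights are returns from betting on the assignment, as in Duan et al. (2022). Step 3 plays the role of the substitution function of Vovk (1990), and (2) resembles the optimal bounds for prediction with expert advice (Cesa-Bianchi et al., 1997).

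The difficulty here is that the loss $\ell$ is never observed, and classifiers must meet a size constraint. The new ingredient is in Lemmas 1 and 2. They convert the observable logarithmic score into a bound on the unobserved loss, with equality at the least favorable laws.

## 4. Effects in Identifiable Subgroups & Among Compliers

In this section $\epsilon=1/2$. If instead $\pi$ is known and lies in $[\epsilon',1-\epsilon']$, one can retain each subject with probability $\epsilon'/\mathbb P(Z=z\mid X)$ at the observed $z$. This yields a balanced study of about $2\epsilon'n$ subjects, to which the upper bounds apply.

### 4.1 Identifiable Subgroups

Because $g_i$ depends only on earlier observations, the same data can be used to find a subgroup and to bound its effect. Let $T=(2Z-1)(2Y-1)$ and $T^\pm=(1-D)T\pm D$. For $\delta\in(0,1)$, define

$$\widehat{\mathrm{CI}}=\left[\frac1{n\mu}\sum_ig_i(X_i)T_i^--s_n,\ \ \frac1{n\mu}\sum_ig_i(X_i)T_i^++s_n\right],\qquad s_n=\sqrt{\frac{2\log(2/\delta)}{n\mu}}+\frac{4\log(2/\delta)}{3n\mu}.$$

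Consider all procedures that report a strength-calibrated subgroup, together with an interval covering that subgroup's effect with probability at least $1-\delta$ throughout $\mathcal P_{1/2}$. Let $\mathcal R^{\rm int}$ be their minimax expected length, again for the least favorable design.

**Theorem 3.** *The interval $\widehat{\mathrm{CI}}$ covers $\beta(\widehat g)$ with probability at least $1-\delta$, whatever the true strength and sharpness. Moreover,*

$$(1-2\delta-K\eta)(1-\mu)(1-\psi_n)\ \le\ \mathcal R^{\rm int}\ \le\ (1-\mu)(1-\psi_n)+2s_n.$$

KBG show that the population classification error and bound length are $2\mu(1-\mu)(1-\psi)$ and $(1-\mu)(1-\psi)$. Theorems 1 and 3 say that, up to the stated remainders, the attainable versions follow by replacing $\psi$ with $\psi_n$.

### 4.2 The Local Average Treatment Effect

Let $\tau=\mathbb E(Y^1-Y^0\mid C=1)$, and let $\mathcal R^{\rm late}$ be the minimax value of $\mathbb E|\widehat\tau-\tau|$ over $\mathcal P_{1/2}$ for the least favorable design. We use the estimator $\widehat\tau=(n\mu)^{-1}\sum_ig_i(X_i)T_i$, with the tuning of Theorem 2.

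**Theorem 4.** *Let $\mu\le1/4$. Then*

$$L_{1/2}\left(1-K\eta-K\mu\sqrt n\,L_{1/2}\right)\ \le\ \mathcal R^{\rm late}\ \le\ L_{1/2}+\frac1{\sqrt{n\mu}}.$$

*In particular, if $n\mu^2\to0$ and $M\to\infty$, then*

$$\mathcal R^{\rm late}=1-\psi_n+o(1).$$

*Further, for $M$ above a universal constant and all $n$ and $\psi$, up to universal constants,*

$$\mathcal R^{\rm late}\asymp\min\left\{1,\ \ \frac1{\mu\sqrt n},\ \ \frac1{\sqrt{n\mu}}+(1-\psi)+\frac{\log M}{n\mu}\right\}.$$

Theorem 4 gives sharpness a new interpretation. For a very weak instrument, effective sharpness is exactly the improvement in minimax error over the trivial estimate $\widehat\tau=0$.

It also shows that there are just two routes to uniform consistency in this model. Either the instrument is strong, with $n\mu^2\to\infty$, or it is sharp, with $\psi\to1$ and $n\mu/\log M\to\infty$.

*Remark 2.* The accuracy of $\widehat\tau$ depends on the sharpness assumption, whereas the coverage in Theorem 3 does not. This is because the data cannot rule out a diffuse group of additional compliers with mass between $\mu$ and $n^{-1/2}$, and such a group would dominate the LATE (compare Dufour, 1997). With a weak but sharp instrument, the partially identified subgroup effect can thus be certified more precisely than the point-identified LATE.

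## 5. Unknown Covariate Distributions & Infinite Classes

To first order, the bound in Theorem 2 requires neither the covariate distribution nor $\psi$ to be known.

**Proposition 1.** *Fix $\epsilon$. There is a classifier $\widetilde g$, computed from the data and $(\mathcal H,\mu,\epsilon)$ alone, such that as $n\mu\to\infty$,*

$$\mathbb P\widetilde g/\mu\to1\ \text{ in probability},\qquad\mathbb E\,\mathbb P(\widetilde g\gamma)/\mu\ge1-L_\epsilon-o(1).$$

*Both statements are uniform over $M$, $\psi$, designs and laws in $\mathcal P_\epsilon$. Members of $\mathcal H$ other than $h^*$ may have any size.*

Returning to a known covariate distribution, the exact constants also extend to infinite classes.

**Proposition 2.** *In the definition of a design, let $\mathcal H$ be any class with VC dimension at most $d$, where $d\ge1$. In (2), replace $\log M$ by $d\log(1/\mu)$. If $\mu\to0$ with $\epsilon$ fixed, then $\mathcal R_\epsilon=L_\epsilon+o(1)$. If also $n\mu^2\to0$, then $\mathcal R^{\rm late}=L_{1/2}+o(1)$.*

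## 6. Discussion

We have determined how much of an instrument's sharpness can be learned. For randomized instruments, one quantity governs complier classification, inference in identifiable subgroups, and estimation of the LATE below the weak-instrument threshold. With an unknown propensity score, enough sharpness removes the need for nuisance estimation when classifying compliers.

The results have several limitations. As usual in minimax classification, the lower bounds concern the least favorable class of a given size or dimension, and particular classes may be easier. The exact constants use knowledge of $\mu$. Theorem 2 is exact only up to the factor $1-\mu$. When $n\mu^2$ has a positive finite limit, Theorem 4 generally gives the order of the risk but not its constant. Exact constants for unbalanced designs, or with estimated propensity scores, remain open.

## Appendix A. Technical Lemmas

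With the notation of Section 3.3, define

$$S(x,y)=\{1-p(1-x)\}\log(1+by)+p(1-x)\log(1-ry)=S(0,y)+x\,u(y).$$

This is the mean of $\log(1+y\xi)$ when $\mathbb P(D=1)=p(1-x)$.

**Lemma 1.** *Let $k_1=b/(1+b)$ and $k_2=\alpha-k_1$. For all $x,y\in[1-1/(2p),\,1]$,*

$$S(x,y)\le k_1xy+k_2x^2.$$

*Proof.* We have $b\le r$ and $k_2=-\log(1-k_1)-k_1\ge k_1^2/2$. Also $S(x,0)=0$ and

$$\partial_yS(x,y)=\frac{b(x-ry)}{(1+by)(1-ry)}.$$

The denominator equals $1-y(r-b+bry)$. It lies in $(0,1]$ for $0\le y\le1$. It is at least one for $-(1-2p)/(rp)\le y\le0$, which includes all negative $y$ in the stated range. We consider four cases.

(i) *$x>0$ and $y\ge0$.* The map $w\mapsto(x-w)/(1-w)$ is nonincreasing, and $(x-w)(x+w)\le x^2(1-w^2)$. Hence

$$\partial_yS\le\frac{b(x-by)}{1-b^2y^2}\le\frac{bx^2}{x+by}.$$

Integrating gives $S\le x^2\log(1+by/x)$. By concavity of the logarithm, this is at most $x^2\{\alpha+k_1(y/x-1)\}$, which is the claim.

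(ii) *$x\ge0$ and $y\le0$.* Jensen's inequality gives $S(0,y)\le0$. Thus $S=x\log(1+by)+(1-x)S(0,y)\le bxy\le k_1xy$.

(iii) *$x\le0$ and $y\ge0$.* Here $\partial_yS\le bx$, so again $S\le bxy\le k_1xy$.

(iv) *$x\le0$ and $y\le0$.* Here $S\le\int_0^{|y|}b(|x|-bs)_+\,ds$. Since $b-k_1=bk_1$,

$$S-k_1xy\le\int_0^\infty(bk_1|x|-b^2s)_+\,ds=k_1^2x^2/2\le k_2x^2.\qquad\square$$

**Lemma 2.** *Suppose $q=0$ or $p=(1-q)/2$. Let $\theta$ take values in $[0,1]$ with $\mathbb P\theta=\mu$, and let $g$ be obtained from $\theta$ by Step 3. Then for every $[0,1]$-valued $\gamma$ with $\mathbb P\gamma=\mu$,*

$$\mathbb PS(\bar\gamma,\bar\theta)\le\alpha\,\mathbb P(\bar\gamma\bar g)=\alpha\,\frac{\mu\{1-\ell(g)\}-2q\mu+q^2}{(1-q)^2}.$$

*If $q=0$, the condition $\mathbb P\theta=\mu$ can be dropped by adding $\alpha|\mathbb P\theta-\mu|$ to the bound.*

*Proof.* Let $F=u(\bar\theta)-\alpha\bar g$. The difference between the two sides is $\mathbb PS(0,\bar\theta)+\mathbb P(\bar\gamma F)$. By Step 3, there is a constant $F_0$ such that $F=F_0$ on $\{0<g<1\}$, $F\ge F_0$ on $\{g=1\}$, and $F\le F_0$ on $\{g=0\}$.

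Let $m$ be the mean of $g$ on $\{0<g<1\}$, or $1/2$ if that set is null. Let $\gamma^*$ equal $m$ on that set and $g$ elsewhere. Then $\mathbb P\gamma^*=\mu$, and $(\gamma-\gamma^*)(F-F_0)\le0$ pointwise. The difference is therefore largest at $\gamma=\gamma^*$, and it suffices to treat that case.

For any $[0,1]$-valued $v$, we have $(\gamma^*-m)(g-v)\ge0$ pointwise, so

$$\mathbb P(\gamma^*v)\le\mathbb P(\gamma^*g)+m(\mathbb Pv-\mu).\tag{3}$$

When $\mathbb Pv=\mu$, this gives $\mathbb P(\bar\gamma^*\bar v)\le\mathbb P(\bar\gamma^*\bar g)$. The rescaled functions lie in the range of Lemma 1. Taking $v=\theta$ and $v=\gamma^*$,

$$\mathbb PS(\bar\gamma^*,\bar\theta)\le k_1\mathbb P(\bar\gamma^*\bar\theta)+k_2\mathbb P(\bar\gamma^*\bar\gamma^*)\le\alpha\,\mathbb P(\bar\gamma^*\bar g).$$

The final claim follows by keeping the last term of (3). $\square$

**Lemma 3.** *The function $J$ is convex and strictly decreasing, with*

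$$-J'(t)=\frac{\mu(1-\mu)}{(1-q_t)^2}\log\left(1+r_t\,\frac{1-q_t}{1+q_t}\right).$$

*Also, $\psi_n$ is continuous in $\psi$. For fixed $\epsilon$, $L_\epsilon$ is uniformly continuous in $(\kappa,\ell_0)$, is at least $\ell_0$, and equals one for $\kappa\ge\log2$.*

*Proof.* Write $q=q_t$ and $r=r_t$. Within the pool, the masses $m_{hd}$ of the cells $\{h(X)=h,D=d\}$ are

$$m_{11}=\frac{\mu\ell_0}2,\qquad m_{01}=\frac{1-\mu-\mu\ell_0}2,\qquad m_{00}=\frac{1-\mu+\mu\ell_0}2,\qquad m_{10}=\frac{(1-\mu)q}{1-q}-\frac{\mu\ell_0}2.$$

We have $J=\sum m_{hd}\log\{m_{hd}m_{\cdot\cdot}/(m_{h\cdot}m_{\cdot d})\}$, and only $m_{10}$ depends on $t$. The derivative of $J$ in $m_{10}$ is the corresponding logarithm, which is $\log(1+b)$ with $b=r(1-q)/(1+q)$. This gives the formula.

The factor $\log(1+b)/(1-q)^2$ increases in $r$. It also increases in $q$, because it equals $\{r/(1-q^2)\}\log(1+b)/b$. Since $q_t$ and $r_t$ are nonincreasing in $t$, $J$ is convex. Integrating the formula shows that $J$ is jointly continuous in $(t,\psi)$. Strict monotonicity then gives continuity of $\psi_n$.

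The left side of the inequality in (2) extends continuously to $(L,\ell_0)\in[0,1]^2$ and is at most $\log2$. It vanishes for $L\le\ell_0(1-\epsilon)/\epsilon$ and increases strictly afterwards. The claims about $L_\epsilon$ follow, with $L_\epsilon$ extended continuously to $\kappa=0$. $\square$

The next two lemmas follow the strong converse argument of channel coding (Wolfowitz, 1957).

**Lemma 4.** *Let $\eta<1$. Suppose $dP/dQ\le2/(1-\mu)$ and $n\,\mathrm{KL}(P,Q)\le(1-\eta)\log M$. Then $\Lambda=dP^n/dQ^n$ satisfies $P^n(\Lambda>M^{1-\eta/2})\le32\eta$. Also, $M^{-\eta/4}\le\eta$.*

*Proof.* We have $z\log^2z\le4\max(z,1)(\sqrt z-1)^2$, and the squared Hellinger distance is at most the KL divergence. Hence $\mathrm{var}_{P^n}(\log\Lambda)\le8\log M/(1-\mu)$. Chebyshev's inequality bounds the probability by $32/\{(1-\mu)\eta^2\log M\}=32\eta$. Finally, $M^{-\eta/4}\le\exp\{-1/(4\eta^2)\}\le\eta$. $\square$

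**The least favorable design.** Fix $q\in(0,\mu]$ and $r\in[0,1]$, and let $W=(1-\mu)/(1-q)$. Let $X=(R,B,V)$ have three independent components:

- $R$ is binary with $\mathbb P(R=0)=W$;
- $B=(B_1,\dots,B_M)$ has pairwise independent Bernoulli$(q)$ entries;
- $V$ is uniform on $[0,1]$.

Set

$$h_j=\max(R,B_j),\qquad\gamma_j=R+(1-R)\{q+r(B_j-q)\}.\tag{4}$$

Then $\mathbb Ph_j=\mathbb P\gamma_j=\mu$. Write $\ell_j$ for $\ell$ computed under $\gamma_j$, and put $\ell^\circ=(1-\mu)q/\mu$. Direct calculation gives $\ell_j(h_j)=\ell^\circ(1-r)$.

**Lemma 5.** *For every strength-calibrated $\widehat g$, there are statistics $\rho_j\in[0,1]$ such that*

$$\ell_j(\widehat g)\ge\ell^\circ(1-r\rho_j).$$

*If observed-data laws $P_1,\dots,P_M$ satisfy the conditions of Lemma 4 with a common $Q$, then $M^{-1}\sum_j\mathbb E_{P_j^n}\rho_j\le34\eta$.*

*Proof.* Let $m=\mathbb P(\widehat g\mid R=0)$. Calibration forces $m\ge q$. Let

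$$z_j=\frac{\mathbb P\{\widehat g\,(B_j-q)\mid R=0\}}{q(1-q)}\le1.$$

Then $\ell_j(\widehat g)=\ell^\circ(m/q-rz_j)$. The first claim therefore holds with $\rho_j=(z_j)_+\mathbb 1(m\le2q)$.

By Bessel's inequality, $\sum_jz_j^2\le m(1-m)/\{q(1-q)\}$, so $\sum_j\rho_j^2\le2$. Split according to whether $dP_j^n/dQ^n$ exceeds $M^{1-\eta/2}$. Lemma 4, Cauchy–Schwarz and a change of measure give

$$\frac1M\sum_j\mathbb E_{P_j^n}\rho_j\le32\eta+\Big(M^{-\eta/2}\,\mathbb E_{Q^n}\sum_j\rho_j^2\Big)^{1/2}\le34\eta.\qquad\square$$

Taking $r=0$ and $q=\mu(1-\psi)$ shows that $\mathcal R_\epsilon\ge\ell_0$ when $\psi<1$. The same inequality is trivial when $\psi=1$. By enlarging $K$, we may therefore assume in all lower bounds that $\eta$ is below a small universal constant.

## Appendix B. Proofs of Theorems

In the upper bounds we assume $\psi<1$. The case $\ps=1$ follows by nesting of the models and the continuity in Lemma 3. The cases $\psi_n=0$ and $L_\epsilon=1$ are handled by $g_i\equiv\mu$.

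For either tuning, the factors in Step 1 are positive and the weights telescope:

$$\prod_i\{1+\bar\theta_i(X_i)\xi_i\}=\frac1{|\mathcal H|}\sum_{h}\prod_i\{1+\bar h(X_i)\xi_i\}.$$

Keeping only $h^*$, and taking logarithms and expectations, gives

$$\frac1n\sum_i\mathbb E\,\mathbb P\log(1+\bar\theta_i\xi)\ \ge\ \mathbb P\log(1+\bar h^*\xi)-\frac{\log M}n.\tag{5}$$

### Proof of Theorem 1

*Upper bound on the risk.* Put $t=\psi_n>0$, so that $nJ(t)=\log M$. Let $q=q_t$, $r=r_t$ and $W=(1-\mu)/(1-q)$.

Here $\mathbb P(D=1\mid X)=(1-\gamma)/2=p(1-\bar\gamma)$. Apply Lemma 2, and use the linearity of $\ell$ together with the identity

$$\mu-(1-\mu)q-2q\mu+q^2=(1-W)(1-q)^2.$$

The left side of (5) is then at most

$$\alpha(1-W)-\frac{\alpha\mu}{(1-q)^2}\big\{\mathbb E\ell(\widehat g)-(1-\mu)(1-t)\big\}.\tag{6}$$

The score $\mathbb P\log(1+\bar h^*\xi)$ depends only on the joint law of $(h^*(X),C)$. It increases with $\psi(h^*)$, because $u$ is increasing. We may therefore bound it below by its value for the pair $(h_j,\gamma_j)$ in (4), which has $\psi(h_j)=\psi$.

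For that pair, the set $\{R=1\}$ contributes $\alpha(1-W)$. On $\{R=0\}$, the factor $1+\bar h_j\xi$ is the likelihood ratio of $D$ under compliance score $q+r(B_j-q)$ against compliance score $q$. This set contributes $WI(q,r)=J(t)$.

The right side of (5) is thus at least $\alpha(1-W)$. Comparing with (6) gives $\mathbb E\ell(\widehat g)\le(1-\mu)(1-\psi_n)$.

*Lower bound on the risk.* If $\psi=0$, the claim is $\mathcal R_{1/2}\ge\ell_0$, shown above. Otherwise let $t=\psi-(1-\eta)(\psi-\psi_n)$. Convexity of $J$ and $J(\psi)=0$ give $nJ(t)\le(1-\eta)\log M$.

Use (4) with $q=q_t$ and $r=r_t$. Split non-compliers equally between always-takers and never-takers, and set all outcomes to zero. These laws lie in $\mathcal P_{1/2}$. Under each, $Z$ is a fair coin independent of $(X,D)$, so only $(X,D)$ is informative.

Let $P_j$ be the observed-data laws, and let $Q$ be the law with $r=0$. Then $\mathrm{KL}(P_j,Q)=J(t)$ and $dP_j/dQ\le\max\{2,1/(1-q)\}$. Since $\ell^\circ=(1-\mu)(1-t)$, Lemma 5 gives

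$$\Psi\le t+34\eta(\psi-t)\le\psi_n+35\eta(\psi-\psi_n).\qquad\square$$

### Proof of Theorem 2

*Upper bound.* Take $q=0$, $p=\epsilon$ and any $r\in(0,1)$. Let $\alpha'=\log\{(1+b)/(1-r)\}$. The score $\log(1+\theta\xi)$ is nonincreasing in $D$. The left inequality in (1) and Lemma 2 therefore give

$$\mathbb P\log(1+\theta_i\xi)\le\mathbb PS(\gamma,\theta_i)\le\alpha\mu\{1-\ell(g_i)\}.$$

The right inequality in (1) gives

$$\mathbb P\log(1+h^*\xi)\ge\mu\{\alpha-(1-\epsilon)\ell_0\alpha'\}.\tag{7}$$

Substituting in (5),

$$\mathbb E\ell(\widehat g)\le\{\kappa+(1-\epsilon)\ell_0\alpha'\}/\alpha.\tag{8}$$

If $L_\epsilon<1$, equality holds in (2), and $p^*=(1-\epsilon)\ell_0/L_\epsilon$ is below $\epsilon$. For the stated tuning $r=1-p^*/\epsilon$, we have $\mathrm{kl}(p^*,\epsilon)=\alpha-p^*\alpha'$. Thus $\kappa=L_\epsilon\alpha-(1-\epsilon)\ell_0\alpha'$, and the right side of (8) equals $L_\epsilon$.

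*Lower bound.* Let $v=\ell_0/L_\epsilon$. If $v>1-\mu$, the claim follows from $\mathcal R_\epsilon\ge\ell_0$. Otherwise take any $0<L\le(1-\eta)L_\epsilon$, and use (4) with

$$q=\frac{L\mu}{1-\mu+L\mu},\qquad(1-q)(1-r)=v.$$

Then $q\le\mu$ and $r\in[0,1]$. Also $Wq=L\mu$, $\ell_j(h_j)=Lv\le\ell_0$, and $\ell^\circ=L(1-q)\ge L(1-\mu)$.

Within $\{R=0\}$, the share of non-compliers is $v$ where $B_j=1$, and $v_0=1-q(1-r)\ge v$ where $B_j=0$. Put

$$p_0=\epsilon v_0,\qquad p_1=\min\{p_0,(1-\epsilon)v\}\in[\epsilon v,(1-\epsilon)v].$$

Choose $e_j(x)\in[\epsilon,1-\epsilon]$ so that $e_j(1-\gamma_j)=p_{B_j}$ on $\{R=0\}$, and set $e_j=1/2$ on $\{R=1\}$.

Following Robins and Ritov (1997), divide the range of $V$ into $k$ equal cells and give each an independent fair sign. In positive cells, let $\pi=e_j$ and make all non-compliers never-takers. In negative cells, let $\pi=1-e_j$ and make them always-takers. Set all outcomes to zero. Every choice of signs gives a law in $\mathcal P_\epsilon$ with compliance score $\gamma_j$.

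Let $P_j$ be the law of one observation averaged over the signs. Under $P_j$, $Z$ is a fair coin independent of $(X,D)$, and $D$ is Bernoulli$(p_{B_j})$ on $\{R=0\}$. The sign mixture of the $n$-sample laws agrees with $P_j^n$ unless two observations share a cell. That has probability at most $n^2/k$, and we let $k\to\infty$.

Define $Q$ like $P_j$, but with $D$ Bernoulli$(p_0)$ throughout $\{R=0\}$. Then $dP_j/dQ\le2$ and

$$n\,\mathrm{KL}(P_j,Q)=n\mu L\,\mathrm{kl}(p_1,p_0)\le n\mu L\,\mathrm{kl}_+\{(1-\epsilon)v,\epsilon\}\le(1-\eta)\log M.$$

Lemma 5 gives $\mathcal R_\epsilon\ge L(1-\mu)(1-34\eta)$. Take $L=(1-\eta)L_\epsilon$. $\square$

### Proof of Theorem 3

*Coverage and upper bound.* Condition on $X$ and all potential variables. For a complier, both $T^+$ and $T^-$ have mean $Y^1-Y^0$. For an always-taker their means are $Y^1-\frac12\pm\frac12$, and for a never-taker they are $\frac12-Y^0\pm\frac12$. In each case the two means bracket $Y^1-Y^0$. Hence

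$$\mathbb P(\widehat gT^-)\le\mu\beta(\widehat g)\le\mathbb P(\widehat gT^+).$$

The variables $g_i(X_i)T_i^\pm-\mathbb P(g_iT^\pm)$ are martingale differences. They are bounded by 2 and have conditional variance at most $\mathbb Pg_i=\mu$. Freedman's (1975) inequality bounds the probability of a one-sided deviation $s$ of their sum by $\exp\{-s^2/(2n\mu+4s/3)\}$. This is at most $\delta/2$ at $s=n\mu s_n$, which proves coverage.

In this argument $\mu$ enters only as the chosen size of the subgroups. Under $\mathcal P_{1/2}$, the expected length is $\mathbb E\ell(\widehat g)+2s_n$, and Theorem 1 gives the upper bound.

*Lower bound.* Use the laws from the lower bound in Theorem 1. Modify each in two ways: set $Y^1=1$ for never-takers, or set $Y^0=1$ for always-takers. Neither change affects the observed-data law, and the two resulting values of $\beta(\widehat g)$ differ by $\ell_j(\widehat g)$.

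A valid interval contains both values with probability at least $1-2\delta$. By Lemma 5, its expected length, averaged over $j$, is at least $\ell^\circ(1-2\delta-34\eta)$. Finally, $\ell^\circ=(1-\mu)(1-t)\ge(1-\eta)(1-\mu)(1-\psi_n)$. When $\psi=0$, use $q=\mu$ and $r=0$. $\square$

### Proof of Theorem 4

*Upper bounds.* Given $X$ and the potential variables, $T$ has mean $C(Y^1-Y^0)$. Therefore

$$|\mathbb P(\widehat gT)/\mu-\tau|\le\mathbb P\{(1-\widehat g)\gamma\}/\mu=\ell(\widehat g).$$

The martingale term $\widehat\tau-\mathbb P(\widehat gT)/\mu$ has second moment at most $1/(n\mu)$. Theorem 2 now gives the stated upper bound. The estimators $0$ and $(n\mu)^{-1}\sum_iT_i$ have risk at most $1$ and $1/(\mu\sqrt n)$, respectively.

*Construction.* Take $0<L\le(1-2\eta)L_{1/2}$ with $L\mu\sqrt n\le1$. Set

$$v=\ell_0/L_{1/2}\le1,\qquad W=1-\mu+L\mu\ge3/4,\qquad q'=2L\mu/W\le1/2.$$

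Let $X=(R,\Sigma,B)$ have independent components. Here $\mathbb P(R=0)=W$, $\Sigma$ is a fair sign, and $B$ has $M'=\lfloor M/2\rfloor$ pairwise independent Bernoulli$(q')$ entries.

For $\sigma=\pm1$, let $h_{j\sigma}$ indicate the set $\{R=1\}\cup\{\Sigma=\sigma,B_j=1\}$. Define

$$\gamma_{j\sigma}=R+(1-R)\,\mathbb 1(\Sigma=\sigma)\left\{(1-v)B_j+\frac{vq'}{1-q'}(1-B_j)\right\}.$$

Split non-compliers equally between the two types. Then $\mathbb Ph_{j\sigma}=\mathbb P\gamma_{j\sigma}=\mu$ and $\ell(h_{j\sigma})=Lv\le\ell_0$.

Let $(Y^0,Y^1)=(0,0)$ on $\{R=1\}$. On $\{R=0\}$, let it equal $(0,1)$ if $\Sigma=1$ and $(1,0)$ if $\Sigma=-1$. The outcome is a fixed function of $(X,A)$, so it carries no additional information. The LATE is $\sigma L$.

*Indistinguishability.* Let $P_{j\sigma}$ be the observed-data law. Define $Q_\sigma$ by replacing the expression in braces with its mean $q'$, and define $Q_0$ by replacing it with zero. Then $dP_{j\sigma}/dQ_\sigma\le2$. Using $\phi(x)\le x^2$ and $\phi(1-v)=\mathrm{kl}(v/2,1/2)$,

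$$n\,\mathrm{KL}(P_{j\sigma},Q_\sigma)\le n\mu L\,\phi(1-v)+6n\mu^2L^2\le(1-2\eta)\log M+6\le(1-\eta)\log M.$$

We now use the soft covering argument (Wyner, 1975; Cuff, 2013). Let $\Lambda_j=dP_{j\sigma}^n/dQ_\sigma^n$. Under $Q_\sigma^n$, conditionally on $(R_i,\Sigma_i,D_i)_{i\le n}$, the $\Lambda_j$ are pairwise independent with mean one.

Split each $\Lambda_j$ according to whether it exceeds $M^{1-\eta/2}$. The large parts have mean at most $32\eta$ by Lemma 4. The average of the small parts has conditional variance at most $M^{1-\eta/2}/M'\le3\eta^2$. Therefore

$$\mathrm{TV}\Big(\frac1{M'}\sum_jP_{j\sigma}^n,\ Q_\sigma^n\Big)\le33\eta.$$

Also $\mathrm{KL}(Q_\sigma,Q_0)=W\phi(q')/2\le3\mu^2L^2$. Pinsker's inequality gives $\mathrm{TV}(Q_{1}^n,Q_{-1}^n)\le3L\mu\sqrt n$. The two mixtures have LATEs $L$ and $-L$, so

$$\mathcal R^{\rm late}\ge L\,(1-66\eta-3L\mu\sqrt n).\tag{9}$$

This inequality is trivial when $L\mu\sqrt n>1$. Taking $L=(1-2\eta)L_{1/2}$ proves the first lower bound.

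*The limit.* Along subsequences with $n\mu\to\infty$, the two bounds agree up to $o(1)$. Along subsequences with $n\mu$ bounded, $L_{1/2}=1$ eventually and the zero estimator suffices. Theorems 1 and 2 give $L_{1/2}=1-\psi_n+o(1)$.

*The order of the risk.* For $L\ge\ell_0$, we have $L\phi(1-\ell_0/L)\asymp(L-\ell_0)^2/L$. Hence $L_{1/2}\asymp\min(1,\ell_0+\kappa)$, and the three estimators above give the upper bound.

Optimizing (9) gives a lower bound of order $\min\{L_{1/2},1/(\mu\sqrt n)\}$. For the remaining term, let $\gamma=h$ for a single known $h$. Give compliers $Y^0=0$ and $Y^1\sim\text{Bernoulli}(1/2\pm s)$, where $s$ is a small multiple of $\min\{1,(n\mu)^{-1/2}\}$. The two sample laws have KL divergence $O(n\mu s^2)$ and their LATEs differ by $2s$. This gives a lower bound of order $s$. The larger of the two lower bounds has the claimed order. $\square$

## Appendix C. Proofs of Propositions

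### Proof of Proposition 1

If $\kappa\ge\log2$, take $\widetilde g\equiv\mu$. Otherwise fix a holdout fraction $\zeta\in(0,1/2)$ and a finite grid of values of $r$ in $(0,1)$. Use $q=0$ and $p=\epsilon$. Train on $n'=\lfloor(1-\zeta)n\rfloor$ observations, and write $N=n'\mu$ and $\nu=N^{-1/3}$. Constants below may depend on $\zeta$, $\epsilon$ and the grid.

*Controlling the size of the vote.* For each $r$, start with uniform weights and $\lambda_1=0$. Replace Step 1 by the updates

$$\theta_i'=\frac{\theta_ie^{-\lambda_i}}{1-\theta_i+\theta_ie^{-\lambda_i}},\qquad w_{i+1}(h)\propto w_i(h)\,e^{-\lambda_ih(X_i)}\{1+h(X_i)\xi_i\},\qquad\lambda_{i+1}=\lambda_i+\nu\{\theta_i'(X_i)-\mu\}.$$

The normalizer of the weight update is $(1-\theta_i+\theta_ie^{-\lambda_i})(1+\theta_i'\xi_i)$, evaluated at $X_i$. Convexity in $\lambda_i$ gives $\log(1-\theta_i+\theta_ie^{-\lambda_i})\le-\lambda_i\theta_i'$. Telescoping therefore yields

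$$\sum_i\log\{1+\theta_i'(X_i)\xi_i\}\ge\sum_i\log\{1+h^*(X_i)\xi_i\}-\log M+\sum_i\lambda_i\{\theta_i'(X_i)-h^*(X_i)\}.\tag{10}$$

In expectation, $h^*(X_i)$ in the last sum can be replaced by $\mu$. Let $\Delta=\sum_i\{\theta_i'(X_i)-\mu\}$. Since $(\theta'-\mu)^2\le\theta'+\mu$,

$$\sum_i\lambda_i\{\theta_i'(X_i)-\mu\}\ge\frac\nu2(\Delta^2-\Delta-2N).$$

The left side of (10) is at most $N+\Delta$. By (7), the first two terms on the right have expectation at least $-O(N)$. It follows that $\mathbb E\Delta^2=O(N^{4/3})$.

The martingale $\sum_i\{\theta_i'(X_i)-\mathbb P\theta_i'\}$ has variance at most $N+\mathbb E\Delta=O(N)$. Thus

$$\mathbb E\Big|\frac1{n'}\sum_i\mathbb P\theta_i'-\mu\Big|=o(\mu).\tag{11}$$

Let $G_r=(n'\alpha\mu)^{-1}\sum_i\mathbb P\log(1+\theta_i'\xi)$. Then (7) and (10) also give

$$\mathbb EG_r\ge1-\frac{\kappa/(1-\zeta)+(1-\epsilon)\ell_0\alpha'}{\alpha}-o(1).\tag{12}$$

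*Choosing the level and the tuning.* Let $g_{r,c}$ be the average over $i$ of $u(\theta_i')/\alpha-c$, with each term clipped to $[0,1]$. Let $c_r$ satisfy $\mathbb Pg_{r,c_r}=\mu$. Apply Lemma 2 on the space of pairs $(i,X)$, with $i$ uniform. By (1) and (11),

$$\mathbb P(g_{r,c_r}\gamma)/\mu\ge G_r-o_{L_1}(1).$$

Estimate $G_r$ by its holdout average. By (11), the mean absolute error is $O\{(n\mu)^{-1/2}\}$. Let $\widehat r$ maximize this estimate over the grid. Then $\mathbb EG_{\widehat r}\ge\max_r\mathbb EG_r-o(1)$.

For each $r$, choose $\widehat c_r$ so that $g_{r,\widehat c_r}$ has holdout mean $\mu$. Output $\widetilde g=g_{\widehat r,\widehat c_{\widehat r}}$.

The family $g_{r,c}$ is monotone in $c$. For fixed $s>0$, apply Chebyshev's inequality at the levels with population means $(1\pm s)\mu$, omitting the upper level if $(1+s)\mu>1$. This shows that $\mathbb P\widetilde g/\mu\to1$ in probability. By monotonicity, replacing $c_r$ with $\widehat c_r$ loses complier mass at most $(\mu-\mathbb P\widetilde g)_+$, which has mean $o(\mu)$.

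Finally, let $\zeta\downarrow0$ and let the grids increase to a dense set. By the calculation after (8), the best bound in (12), truncated below at zero, has limit at least $1-L_\epsilon$. The shortfall vanishes uniformly in $(\kappa,\ell_0)$ by Lemma 3 and Dini's theorem. Refining sufficiently slowly as $n\mu\to\infty$ completes the proof. $\square$

### Proof of Proposition 2

*Upper bounds.* Haussler (1995) shows that, in a class of VC dimension $d$, any subset separated by $s$ in $L_1(\mathbb P)$ has at most $e(d+1)(2e/s)^d$ members. Take a maximal separated subset with $s=\mu/\log(1/\mu)$. Its log cardinality is at most $\{1+o(1)\}d\log(1/\mu)$, and it has a member with $\ell(h)\le\ell_0+o(1)$.

Apply Theorems 2 and 4 to this list, and use the uniform continuity in Lemma 3. For the LATE, note that $L_{1/2}<1$ forces $n\mu\to\infty$, and otherwise the zero estimator suffices.

*Lower bounds.* The proofs of Theorems 2 and 4 used only pairwise independence of the $B_j$. Their Bernoulli parameter is at most $2\mu$. By the prime number theorem, we can decrease $L$ by a factor $1+o(1)$ so that this parameter equals $1/s$ for a prime $s$.

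Let $(U,U')$ be uniform on $\mathbb F_s^d\times\mathbb F_s$, and put $B_j=\mathbb 1(U'=j\cdot U)$ for $j\in\mathbb F_s^d$. These are $s^d\ge(2\mu)^{-d}$ pairwise independent Bernoulli$(1/s)$ variables.

This class has VC dimension at most $d$. Indeed, a shattered set lies on one hyperplane, and each of its points can be excluded while keeping all the others. The $U$-coordinates of its points must then be linearly independent.

Adding the common set $\{R=1\}$ does not increase the dimension. Neither does using two copies on the disjoint sets $\{\Sigma=\pm1\}$, since a shattered set must lie within a single member of the class. The earlier lower bounds therefore apply with $\log M\ge\{1-o(1)\}d\log(1/\mu)$. $\square$
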